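# Sharp Limits on the Gain From Correlation in the Marginal Generalized Additive Model for Binary Data

Claude

*Autonomous unpublished manuscript*

Within-cluster correlation can be used to estimate a marginal generalized additive model more efficiently. We ask how large the gain can be for binary responses under the most favorable dependence. We assume that the components have $r\ge2$ derivatives, that the covariates of a cluster have a joint density bounded above and below, and that the additive predictor has a bounded density. Accuracy is measured by the local minimax integrated squared error from $n$ clusters, over neighborhoods of radius $n^{-\gamma}$ with $0<\gamma<r/(2r+1)$. For every fixed cluster size $m\ge2$, the best rate over all dependence structures is exactly $(n\log n)^{-2r/(2r+1)}$. Correlation can therefore beat the usual rate, but only by a logarithmic factor. The faster rate is attained when two responses share a latent threshold, by an estimator that keeps the usual rate under every other dependence structure. For large fixed $m$, the largest effective sample size is $2^{m^2+o(m^2)}n\log n$. When $m$ grows, the exponent of $n$ begins to improve at cluster sizes of order $\sqrt{\log n}$. For fixed $m$, the information of the quadratic inference function with fixed basis matrices stays of the usual order under every dependence structure.

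KEY WORDS: Binary response; Effective sample size; Fréchet bound; Local minimax risk; Quadratic inference function; Random Bernoulli matrix.

## 1. INTRODUCTION

Marginal models describe the mean of each response in a cluster and leave the dependence unspecified. Xue, Qu, and Zhou (2010) developed estimation and variable selection for the marginal generalized additive model, using polynomial splines and the quadratic inference function (QIF) of Qu, Lindsay, and Li (2000). Their main motivation was correlated discrete data. They proved the squared-error rate $n^{-2r/(2r+1)}$, which is the rate for independent data (Stone 1985). In their binary simulation, using the correlation roughly halved the error. This raises the question of how much could be gained at best.

For continuous responses there is no evident limit. If two errors have correlation $1-\epsilon$, their difference has variance of order $\epsilon$, whatever the two means are. Binary responses are different, because the difference of two of them is an integer. Its variance can be small only when the two means are close. In larger clusters, other integer combinations of the responses may have small variance, and the answer depends on all of them.

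The existing theory does not address this question. The efficiency results of Cheng, Zhou, and Huang (2014) for clustered additive models, and the theory of Wang (2011) for clustered binary data, keep the covariance matrices uniformly nonsingular. Correlation then changes only constants. Wang, Xue, Qu, and Liang (2014) extended the spline QIF to diverging dimensions and obtained the independent-data rate when the dimension is fixed. Closest to our question are Prentice (1988) and Chaganty and Joe (2004). They studied the bounds that binary means impose on correlations, and the latter examined the efficiency of estimating equations under those bounds. To our knowledge, the best rate over all dependence structures has not been determined.

In this article we determine it, in the local minimax sense and under the conditions of Section 3. The covariance matrix of a binary vector can be nearly singular only when its mean is near a hyperplane spanned by vertices of the unit cube. Continuous covariates place the mean near such a hyperplane rarely, and this limits the gain to a factor of order $\log n$. We show that this factor is attained for every fixed $m\ge2$. For large $m$, we construct one dependence structure that exploits $2^{m^2-o(m^2)}$ hyperplanes. It matches the lower bound up to a factor $2^{o(m^2)}$, for all sample sizes and neighborhood radii.

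Several ingredients are borrowed. The small variance of a difference under a shared threshold is the principle of common random numbers (Glasserman and Yao 1992). Rates involving $n\log n$ arise from logarithmically divergent information in other nonregular problems (Woodroofe 1972). The count $2^{m^2}$ is familiar from threshold functions (Odlyzko 1988; Zuev 1989), and we derive the version we need from Tikhomirov (2020). Our construction also uses systematic sampling (Madow 1949).

Section 2 sets out the model and the risk. Section 3 gives the lower bound, the estimators, and the comparison with the QIF. Section 4 contains two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A MARGINAL GENERALIZED ADDITIVE MODEL FOR BINARY DATA

We observe $n$ independent copies of $(\mathbf X,\mathbf Y)$, where $\mathbf Y\in\{0,1\}^m$, $m\ge2$, and $\mathbf X=(X_1,\ldots,X_m)$ with $X_j\in[0,1]^d$. For a known inverse link $G$, the model is

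$$
E(Y_j\mid\mathbf X)=G\{\eta(X_j)\},\qquad \eta(x)=\alpha_0+\sum_{l=1}^d\alpha_l(x^{(l)}),\qquad \int_0^1\alpha_l=0. \tag{1}
$$

Fix $d$, an integer $r\ge2$, and $L>0$. Let $\mathcal F(L)$ contain the functions $\eta$ for which $|\alpha_0|\le L$ and each $\alpha_l$ has continuous derivatives of orders $0,\ldots,r$ bounded by $L$. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm. For any function $\theta$, let $\boldsymbol\mu_\theta(\mathbf x)$ be the vector with entries $G\{\theta(x_j)\}$.

The distribution of $\mathbf X$ is held fixed. A law $P$ is then specified by conditional probabilities $\pi(\cdot\mid\mathbf x)$ on $\{0,1\}^m$. Let $\mathcal P(\eta)$ be the set of laws with conditional mean $\boldsymbol\mu_\eta$, and let $\mathcal P$ be the union of these sets over $\eta\in\mathcal F(L)$. The dependence may vary with $\mathbf x$ in any measurable way.

A worst-case risk over $\mathcal P$ cannot reveal a gain, because $\mathcal P$ contains independent responses. The risk at a single law is also uninformative, because a constant estimator makes it zero. We therefore use the neighborhoods

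$$
\mathcal U(P,\epsilon)=\Big\{P'\in\mathcal P:\ \sup_{\mathbf x}\mathrm{TV}\{\pi'(\cdot\mid\mathbf x),\pi(\cdot\mid\mathbf x)\}\le\epsilon\Big\},
$$

where TV is total variation distance. Writing $\eta'$ for the predictor of $P'$, define

$$
R_n(P,\epsilon)=\inf_{\widehat\eta}\sup_{P'\in\mathcal U(P,\epsilon)}E_{P'}\|\widehat\eta-\eta'\|^2,\qquad
R_n^*(\epsilon)=\inf_{P\in\mathcal P(\eta_0)}R_n(P,\epsilon). \tag{2}
$$

Thus $R_n^*$ is the local minimax risk at a given predictor $\eta_0$ under the most favorable dependence. We write $\boldsymbol\mu^0=\boldsymbol\mu_{\eta_0}$.

## 3. METHODOLOGY AND THEORY

We use three conditions.

(C1) The vector $\mathbf X$ has a density on $[0,1]^{md}$ that lies between $c_1^m$ and $c_2^m$, for constants $0<c_1\le c_2<\infty$.

(C2) The function $G:\mathbb R\to(0,1)$ is twice continuously differentiable, with $G'>0$.

(C3) We have $\eta_0\in\mathcal F(L/2)$, and $\eta_0(U)$ has a bounded density when $U$ is uniform on $[0,1]^d$.

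Condition (C1) is stronger than the condition on marginal densities in Xue, Qu, and Zhou (2010). It excludes covariates that are constant within a cluster. Condition (C2) covers the logit and probit links. The density requirement in (C3) holds if one component has a nonvanishing derivative. The binary simulation design of that article satisfies all three conditions for $L$ large enough.

Unless stated otherwise, constants $c$ and $C$ depend only on $d,r,L,G,c_1,c_2$, and $\eta_0$.

### 3.1 A Lower Bound for Every Dependence Structure

Define

$$
\Gamma_m(\epsilon)=2^{m^2}\log\big(1+2^{-m^2}/\epsilon\big). \tag{3}
$$

This is of order $1/\epsilon$ when $\epsilon\ge2^{-m^2}$. For fixed $m$, it is asymptotic to $2^{m^2}\log(1/\epsilon)$ as $\epsilon\to0$.

**Theorem 1.** Under (C1)–(C3), for all $m\ge2$, $n\ge1$, $0<\epsilon\le1$, and every $P\in\mathcal P(\eta_0)$,

$$
R_n(P,\epsilon)\ \ge\ m^{-Cm}\min\Big[\epsilon^2,\ \{n\Gamma_m(\epsilon)\}^{-2r/(2r+1)}\Big].
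$$

The term $\epsilon^2$ is the accuracy available without data, from knowing the neighborhood. The second term bounds the effective sample size by $n\Gamma_m(\epsilon)$, up to a factor $m^{Cm}$.

The proof also limits the gain for model selection. Fix $m$ and $0<\gamma\le1/2$, and suppose that variable $l$ is redundant in $\eta_0$. Let $\phi$ be a fixed smooth centered function. If $\delta_n=o\{(n\log n)^{-1/2}\}$, no rule distinguishes $\alpha_l=0$ from $\alpha_l=\delta_n\phi$ consistently and uniformly over $\mathcal U(P,n^{-\gamma})$, whatever the dependence in $P$.

### 3.2 An Estimator That Attains the Logarithmic Gain

In this section $m$ is fixed. Given a finite set $\mathcal N$ of candidate functions and a nonnegative definite weight $\mathbf W(\mathbf x)$, the weighted least squares fit minimizes

$$
\sum_i\{\mathbf Y_i-\boldsymbol\mu_\theta(\mathbf X_i)\}^T\mathbf W(\mathbf X_i)\{\mathbf Y_i-\boldsymbol\mu_\theta(\mathbf X_i)\} \tag{4}
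$$

over $\theta\in\mathcal N$. A $\delta$-net always means a supremum-norm net of smallest size that is contained in the set being approximated.

Choose $0<\gamma_0\le1/(4r+2)$, and put

$$
K=\lceil n^{\gamma_0}\rceil,\qquad \delta_0=n^{-r/(2r+1)},\qquad \delta_1=(n\log n)^{-r/(2r+1)}.
$$

Divide each coordinate axis into $K$ equal intervals, and let $\bar x$ be the center of the grid cell containing $x$. Split the clusters into three groups of nearly equal size, one for each step below.

*Step 1.* Obtain $\widetilde\eta$ from (4) with $\mathbf W=\mathbf I$ and a $\delta_0$-net of $\mathcal F(L)$.

*Step 2.* Let $\mathbf a=(1,-1,0,\ldots,0)^T$ and

$$
w(\mathbf x)=\big[\,|G\{\widetilde\eta(\bar x_1)\}-G\{\widetilde\eta(\bar x_2)\}|+K^{-1}\big]^{-1}.
$$

Obtain $\check\eta$ from (4) with $\mathbf W=w\mathbf a\mathbf a^T$. The candidates are the members of a $\delta_1$-net of $\mathcal F(L)$ that satisfy $\|\theta-\widetilde\eta\|\le2A\delta_0$. Here $A\ge1$ is a sufficiently large constant that depends only on $m,d,r,L,G,c_1,c_2$.

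*Step 3.* Obtain $\widehat\eta$ from (4) with $\mathbf W=\mathbf I$ and candidates $\check\eta(x)+\sum_l s_l(x^{(l)})$. Each $s_l$ is constant on the $K$ intervals, with values in $n^{-1}\mathbb Z\cap[-4L,4L]$.

Step 2 gives large weight to pairs whose fitted means are close, and it recovers the fine structure of each component. Step 3 restores the coarse structure, which differences within pairs need not identify well.

**Theorem 2.** Fix $m\ge2$ and assume (C1) and (C2).

(a) The estimator satisfies $\sup_{P\in\mathcal P}E_P\|\widehat\eta-\eta\|^2=O(n^{-2r/(2r+1)})$.

(b) Assume also (C3). Suppose that $P\in\mathcal P(\eta_0)$ satisfies, for some $C_0$ and all $\mathbf x$,

$$
P(Y_1\ne Y_2\mid\mathbf X=\mathbf x)\le C_0\,|\mu_1^0(\mathbf x)-\mu_2^0(\mathbf x)|. \tag{5}
$$

Then, for every $\gamma\ge\gamma_0$,

$$
\sup_{P'\in\mathcal U(P,n^{-\gamma})}E_{P'}\|\widehat\eta-\eta'\|^2=O\{(n\log n)^{-2r/(2r+1)}\}.
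$$

The estimator does not use $P$, $\eta_0$, or $C_0$. Condition (5) holds with $C_0=1$ for the shared-threshold law $Y_j=I(V\le\mu_j^0)$, where $V$ is uniform and independent of $\mathbf X$. This law attains the upper Fréchet bound. Combining Theorems 1 and 2 gives the exact rate.

**Corollary 1.** Under (C1)–(C3), for fixed $m\ge2$ and $0<\gamma<r/(2r+1)$,

$$
R_n^*(n^{-\gamma})\asymp(n\log n)^{-2r/(2r+1)}.
$$

The radius of these neighborhoods exceeds the estimation error by a power of $n$. The improvement is therefore not a form of pointwise superefficiency.

### 3.3 The Effect of Cluster Size

The factor $2^{m^2}$ in (3) comes from a union bound over hyperplanes. The next theorem shows that a single dependence structure realizes it.

**Theorem 3.** Under (C1)–(C3), there is a constant $m_0$ with the following property. For each $m\ge m_0$, there is a law $P^*\in\mathcal P(\eta_0)$ such that, for all $n\ge1$ and $0<\epsilon\le1$,

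$$
R_n(P^*,\epsilon)\ \le\ 2^{o(m^2)}\min\Big[\epsilon^2,\ \{n\Gamma_m(\epsilon)\}^{-2r/(2r+1)}\Big].
$$

Neither $P^*$ nor the factor $2^{o(m^2)}$ depends on $n$ or $\epsilon$.

Theorems 1 and 3 determine $R_n^*(\epsilon)$ up to a factor $2^{o(m^2)}$, uniformly in $n$ and $\epsilon$. The estimator in Theorem 3 uses $P^*$ and $\epsilon$, as definition (2) permits. It is a benchmark and is not claimed to be adaptive.

**Corollary 2.** Assume (C1)–(C3) with constants that do not depend on $m$. Let $m\to\infty$ with $m^2/\log_2n\to\kappa\in[0,\infty)$. Then, for every $\gamma>0$,

$$
R_n^*(n^{-\gamma})=n^{-2e+o(1)},\qquad e=\max\Big[\gamma,\ \frac{r\{1+\min(\kappa,\gamma)\}}{2r+1}\Big].
$$

For $\gamma<r/(2r+1)$, the usual exponent is improved if and only if $\kappa>0$. More generally, the data improve on the radius when the second term in $e$ exceeds $\gamma$. The supremum of $e$ over such $\gamma$ is

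$$
\min\Big\{\frac{r(1+\kappa)}{2r+1},\ \frac r{r+1}\Big\}.
$$

The ceiling $r/(r+1)$ is the exponent for regression with one-sided errors (Jirak, Meister, and Reiß 2014). It is reached with clusters of size of order $\sqrt{\log n}$.

### 3.4 The Quadratic Inference Function

Let $B(x)$ be a vector of $J$ bounded basis functions, and let $\mathbf B$ have rows $B(X_j)^T$. Put $\mathbf A=\mathrm{diag}\{\mu_j^0(1-\mu_j^0)\}$ and $\dot{\mathbf G}=\mathrm{diag}[G'\{\eta_0(X_j)\}]$. For constant basis matrices $\mathbf M_k$, let $\mathbf T$ stack the blocks $\mathbf B^T\dot{\mathbf G}\mathbf A^{-1/2}\mathbf M_k\mathbf A^{-1/2}$.

At the true mean, the extended score of Xue, Qu, and Zhou (2010) is $\mathbf g=\mathbf T(\mathbf Y-\boldsymbol\mu^0)$. Its information matrix is

$$
\mathcal I=\mathbf D^T(E\mathbf g\mathbf g^T)^{+}\mathbf D,\qquad \mathbf D=E(\mathbf T\dot{\mathbf G}\mathbf B),
$$

where $+$ denotes the Moore–Penrose inverse.

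**Theorem 4.** Fix $m\ge2$ and assume (C1)–(C3). There is a constant $C_m$ such that $\mathcal I\preceq C_m\int BB^T$ for every $P\in\mathcal P(\eta_0)$, every basis $B$, and every finite collection of basis matrices.

When $\mathcal I$ is invertible, the first-order integrated variance $n^{-1}\mathrm{tr}(\mathcal I^{-1}\int BB^T)$ is therefore at least $J/(C_mn)$. This is the order for independent data. Adding knots or constant basis matrices does not produce the logarithmic gain in information. The weight in Step 2 differs in that it depends jointly on two observations.

## 4. EXAMPLES

### 4.1 Example 1: Pairs With a Shared Threshold

Let $m=2$ and $\mu_1<\mu_2$. The outcomes $(1,1)$, $(0,1)$, and $(0,0)$ have probabilities $\mu_1$, $\mu_2-\mu_1$, and $1-\mu_2$. The conditional covariance matrix $\boldsymbol\Sigma$ is nonsingular, and

$$
\mathbf z^T\boldsymbol\Sigma^{-1}\mathbf z=\frac{z_1^2}{\mu_1}+\frac{(z_2-z_1)^2}{\mu_2-\mu_1}+\frac{z_2^2}{1-\mu_2}.
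$$

The expectation of $1/|\mu_2-\mu_1|$ diverges logarithmically. Truncating the denominator at a negative power of $n$ gives the factor $\log n$ in Theorem 2.

### 4.2 Example 2: Dependence Beyond Pairs

Let $m=3$ and $\mu_1+\mu_2\le\mu_3$. Give the outcomes $(1,0,1)$, $(0,1,1)$, $(0,0,1)$, and $(0,0,0)$ the probabilities $\mu_1$, $\mu_2$, $\mu_3-\mu_1-\mu_2$, and $1-\mu_3$. Then $Y_3=Y_1+Y_2$ except with probability $\mu_3-\mu_1-\mu_2$.

The covariance matrix can thus be nearly singular although no pair of responses is nearly collinear. Relations of this kind, which pairwise bounds do not reveal, account for the factor $2^{m^2}$.

## 5. DISCUSSION

Under (C1)–(C3), the benefit of correlation for binary data has a sharp limit. It is logarithmic in $n$ for a fixed cluster size, and it can become polynomial once $m$ is of order $\sqrt{\log n}$.

These are best-case results. The law in Theorem 3 is highly irregular, and we do not suggest that it describes real data. The estimators search over nets and assume that $r$ and $L$ are known, so they are not practical algorithms.

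Three questions remain open. We do not know whether the gain in Theorem 3 can be attained without knowledge of the dependence. We have not treated predictors with flat parts, for which the mean lies on one of the hyperplanes with positive probability. For unbounded counts there are infinitely many relevant hyperplanes, and a different analysis is needed.

## APPENDIX: PROOFS OF THEOREMS

Let $\Lambda$ denote a quantity $m^{Cm}$, where $C$ may change between appearances. Let $P_U$ and $E_U$ refer to the uniform distribution of $\mathbf X$. By (C1), replacing $E$ by $E_U$ changes the expectation of a nonnegative function of $\mathbf X$ by at most a factor $\Lambda$. Under $P_U$, the variables $\mu_j^0$ are independent, with a common density bounded by a constant $\bar f$.

By (C2), all means lie in a compact subinterval of $(0,1)$, and $|G(\theta)-G(\eta)|\asymp|\theta-\eta|$ for uniformly bounded arguments. For $\delta\le1$, every subset of $\mathcal F(L)$ has a $\delta$-net of log-cardinality at most $C\delta^{-1/r}$ (Kolmogorov and Tikhomirov 1961). We also use, for $Z\ge0$,

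$$
E\frac1{Z+\epsilon}=\int_0^\infty\frac{P(Z\le s)}{(s+\epsilon)^2}\,ds,\qquad
\Gamma_m(\epsilon)=\int_0^\infty\frac{\min(1,2^{m^2}s)}{(s+\epsilon)^2}\,ds. \tag{A.1}
$$

For affinely independent vertices $v_0,\ldots,v_{m-1}\in\{0,1\}^m$, let $H(u)$ be the determinant with columns $(1,v_0),\ldots,(1,v_{m-1}),(1,u)$. It is a nonconstant affine function of $u$ with integer coefficients. There are at most $2^{m^2}$ such functions. Let $\rho(u)$ be the minimum of $|H(u)|$ over all of them.

Each $H$ has a slope of modulus at least 1 in some coordinate, so $P_U\{|H(\boldsymbol\mu^0)|\le s\}\le2\bar fs$. A union bound and (A.1) give

$$
E\{\rho(\boldsymbol\mu^0)+\epsilon\}^{-1}\le\Lambda\Gamma_m(\epsilon). \tag{A.2}
$$

**Lemma A.1.** Let $\pi$ be a distribution on $\{0,1\}^m$ with mean $u$ and covariance $\boldsymbol\Sigma$. There are affinely independent vertices $v_0,\ldots,v_m$ with $\pi(v_i)\ge\rho(u)/\Lambda$. Every $z\in\mathbb R^m$ can be written as $\sum_ib_iv_i$, with $\sum_ib_i=0$ and $|b_i|\le\Lambda|z|_\infty$. Moreover, $\boldsymbol\Sigma\succeq\rho(u)\mathbf I/\Lambda$.

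*Proof.* Choose $v_i$ to be a most probable vertex outside the affine hull of $v_0,\ldots,v_{i-1}$. Then $\pi(v_0)\ge\cdots\ge\pi(v_m)$. Let $H$ correspond to $v_0,\ldots,v_{m-1}$. Every vertex $y$ with $H(y)\ne0$ has $\pi(y)\le\pi(v_m)$ and $|H(y)|\le(m+1)!$. Hence

$$
\rho(u)\le|H(u)|=\Big|\sum_y\pi(y)H(y)\Big|\le2^m(m+1)!\,\pi(v_m).
$$

The inverse of a nonsingular 0/1 matrix of order $m+1$ has entries bounded by $m!$. This gives the bound on $b_i$. If $\rho(u)>0$, the Cauchy–Schwarz inequality gives

$$
|z|^2=\sum_ib_iz^T(v_i-u)\le\Big\{\sum_i\frac{b_i^2}{\pi(v_i)}\Big\}^{1/2}(z^T\boldsymbol\Sigma z)^{1/2},
$$

which proves the last claim. ∎

**Lemma A.2.** Let the true conditional mean and covariance be $\boldsymbol\mu$ and $\boldsymbol\Sigma$. Put $\mathbf e=\mathbf Y-\boldsymbol\mu$, $\boldsymbol\Delta_\theta=\boldsymbol\mu_\theta-\boldsymbol\mu$, and $\mathcal E(\theta)=E\boldsymbol\Delta_\theta^T\mathbf W\boldsymbol\Delta_\theta$. Suppose that, almost surely and for all $\theta\in\mathcal N$,

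$$
\mathbf W\boldsymbol\Sigma\mathbf W\preceq\sigma\mathbf W,\qquad \boldsymbol\Delta_\theta^T\mathbf W\boldsymbol\Delta_\theta\le\sigma,\qquad|\boldsymbol\Delta_\theta^T\mathbf W\mathbf e|\le\sigma.
$$

Then, with probability at least $1-2e^{-\lambda}$, the minimizer $\widehat\theta$ of (4) from $n$ clusters satisfies

$$
\mathcal E(\widehat\theta)\le3\min_{\theta\in\mathcal N}\mathcal E(\theta)+C\sigma(\log|\mathcal N|+\lambda)/n.
$$

*Proof.* The estimator minimizes the sample mean of $\boldsymbol\Delta_\theta^T\mathbf W\boldsymbol\Delta_\theta-2\boldsymbol\Delta_\theta^T\mathbf W\mathbf e$. This variable has mean $\mathcal E(\theta)$, modulus at most $3\sigma$, and second moment at most $10\sigma\mathcal E(\theta)$. Apply Bernstein's inequality and a union bound. With the stated probability, every sample mean is within $\mathcal E(\theta)/2+C\sigma(\log|\mathcal N|+\lambda)/n$ of $\mathcal E(\theta)$. Compare $\widehat\theta$ with the minimizer of $\mathcal E$. ∎

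**Lemma A.3.** Under (C2) and (C3), the following hold.

(i) For all $l$, $z\in[0,1]$, and $0<s\le1$, we have $P_U(|\mu_1^0-\mu_2^0|\le s\mid X_1^{(l)}=z)\ge cs$.

(ii) Under $P_U$, the density of $\mu_1^0$ is bounded away from zero on some interval.

*Proof.* A Lipschitz function on $[0,1]$ that has a zero is at most $s$ in modulus on a set of length at least $cs$. This proves (i) if $\eta_0$ depends only on coordinate $l$.

Otherwise, some component $\alpha_{l'}$ with $l'\ne l$ has a range of length $3\omega>0$. Consider the event that $\alpha_{l'}(X_1^{(l')})$ lies in the middle third of that range and $|X_2^{(i)}-X_1^{(i)}|\le\omega/(dL)$ for all $i\ne l'$. Its conditional probability is at least $c$. On this event, $\mu_2^0-\mu_1^0$ has a zero as a function of $X_2^{(l')}$, and (i) follows.

For (ii), choose a nonconstant component and restrict the other coordinates to a small cube. As a function of the remaining coordinate, $\mu_1^0$ is Lipschitz, and its range contains a fixed interval. The preimage of a Borel subset $S$ of that interval has length at least $c|S|$. ∎

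**Lemma A.4.** As $p\to\infty$, at least $2^{p^2-o(p^2)}$ linear hyperplanes of $\mathbb R^p$ are spanned by 0/1 vectors.

*Proof.* Tikhomirov (2020, Theorem A) shows that a $p\times p$ matrix with independent Bernoulli(1/2) entries is singular with probability $s_p=\{1/2+o(1)\}^p$.

Let $S$ be the span of its first $p-1$ columns, and let $\nu(S)$ be the fraction of cube vertices in $S$. Then $E\nu(S)\le s_p$. By Markov's inequality, with probability at least $1/2-s_p\ge1/4$, the space $S$ is a hyperplane with $\nu(S)\le2s_p$. Any given such hyperplane occurs with probability at most $(2s_p)^{p-1}$. There are therefore at least $(2s_p)^{-(p-1)}/4$ of them. ∎

### Proof of Theorem 1

Let $\pi^{\rm ind}$ be the conditional law with independent coordinates and mean $\boldsymbol\mu^0$. Put $\pi^\circ=(1-\epsilon/2)\pi+(\epsilon/2)\pi^{\rm ind}$, and call the resulting law $P^\circ$. Its mean is $\boldsymbol\mu^0$, and all its conditional probabilities are at least $\epsilon/\Lambda$. For each $\mathbf x$, Lemma A.1 applied to $\pi^\circ$ gives vertices with

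$$
\pi^\circ(v_i\mid\mathbf x)\ge\{\rho(\boldsymbol\mu^0)+\epsilon\}/\Lambda.
$$

Take $\theta\in\mathcal F(L)$ with $\|\theta-\eta_0\|_\infty\le\delta$. Represent $z=\boldsymbol\mu_\theta-\boldsymbol\mu^0$ as in Lemma A.1, and add $b_i$ to $\pi^\circ(v_i\mid\mathbf x)$. If $\delta\le\epsilon/\Lambda$ with $\Lambda$ large enough, this defines a law $P_\theta\in\mathcal P(\theta)\cap\mathcal U(P,\epsilon)$. Bounding the Kullback–Leibler divergence by the chi-squared divergence and using (A.2), we obtain

$$
\mathrm{KL}(P_\theta,P^\circ)\le E\sum_i\frac{b_i^2}{\pi^\circ(v_i\mid\mathbf X)}\le\Lambda\delta^2\Gamma_m(\epsilon). \tag{A.3}
$$

Fix a smooth nonzero $\phi$ supported in $(0,1)$, with integral zero and derivatives of orders $0,\ldots,r$ bounded by $L/2$. For $\omega\in\{0,1\}^M$, put

$$
\theta_\omega(x)=\eta_0(x)+M^{-r}\sum_{i=1}^M\omega_i\phi(Mx^{(1)}-i+1),\qquad
M=\Big\lceil\Lambda\max\big[\epsilon^{-1/r},\{n\Gamma_m(\epsilon)\}^{1/(2r+1)}\big]\Big\rceil.
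$$

These functions belong to $\mathcal F(L)$. With $\Lambda$ large enough, $M\ge8$, the preceding construction applies, and $n\,\mathrm{KL}(P_{\theta_\omega},P^\circ)\le M/200$.

The Varshamov–Gilbert lemma supplies the zero vector and at least $2^{M/8}$ other vectors, with pairwise Hamming distances at least $M/8$. The corresponding functions have squared distances at least $cM^{-2r}$. The divergences of the $n$-fold products are below one tenth of $\log 2^{M/8}$. Fano's inequality (Tsybakov 2009, Lemma 2.9 and Theorem 2.5) therefore gives $R_n(P,\epsilon)\ge cM^{-2r}$. This is the stated bound.

For the remark on model selection, apply (A.3) to $\theta(x)=\eta_0(x)+\delta_n\phi(x^{(l)})$, with $\phi$ as in that remark. The divergence between the $n$-fold products is $O(n\delta_n^2\log n)$, which tends to zero. ∎

### Proof of Theorem 2

Constants may now depend on $m$, $\gamma_0$, and $C_0$. Let $\eta$ be the true predictor. At each step we condition on the earlier groups and use Lemma A.2 with $\lambda=\log n$. The exceptional events have total probability at most $6/n$. The loss is bounded, so they contribute $O(1/n)$ to the risk, which is negligible.

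For $\mathbf W=\mathbf I$, the lemma applies with $\sigma=m$. Step 1 therefore gives $\|\widetilde\eta-\eta\|\le A\delta_0$, and this defines $A$. Consequently, the candidates in Step 2 include one within $\delta_1$ of $\eta$ in supremum norm, and all of them satisfy $\|\theta-\eta\|\le3A\delta_0$.

A bounded Lipschitz function $h$ on $[0,1]$ satisfies $\|h\|_\infty^3\le C\|h\|^2$. Applying this to each component shows that

$$
\|\theta-\eta\|_\infty\le C\delta_0^{2/3}\le C/K \tag{A.4}
$$

for $\theta=\widetilde\eta$ and for every candidate in Step 2.

Write $f=\check\eta-\eta=f_0+\sum_lf_l$ with centered $f_l$. Let $\Pi$ denote averaging over the $K$ intervals, and put $\mathcal H(f)=\sum_l\|f_l-\Pi f_l\|^2$. In Step 3, $\log|\mathcal N|\le CK\log n$, and one candidate removes $f_0+\sum_l\Pi f_l$ up to $O(1/n)$. Hence

$$
\|\widehat\eta-\eta\|^2\le C\{\mathcal H(f)+K\log n/n\}. \tag{A.5}
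$$

We have $K\log n/n=o(\delta_1^2)$ and $\mathcal H(f)\le\|f\|^2\le9A^2\delta_0^2$. This proves (a).

For (b), let the true law be $P'\in\mathcal U(P,n^{-\gamma})$. Its means differ from $\boldsymbol\mu^0$ by at most $n^{-\gamma}\le2/K$. Together with (A.4), this gives

$$
w\asymp(|\mu_1^0-\mu_2^0|+K^{-1})^{-1}.
$$

By (A.1), the bounded density of $\mu_j^0$, and Lemma A.3(i), for large $n$,

$$
Ew\le C\log K,\qquad E_U(w\mid X_1^{(l)})\ge c\log K\quad\text{for every }l. \tag{A.6}
$$

Condition (5) gives $\mathbf a^T\boldsymbol\Sigma\mathbf a\le P'(Y_1\ne Y_2\mid\mathbf X)\le C/w$. Also, $w\le K$ and $|\mathbf a^T\boldsymbol\Delta_\theta|\le C/K$. Lemma A.2 thus applies in Step 2 with $\sigma=C$, and it yields

$$
\mathcal E(\check\eta)\le C\{\delta_1^2\log K+\delta_1^{-1/r}/n\}\le C\delta_1^2\log n. \tag{A.7}
$$

It remains to bound $\mathcal E(\check\eta)$ from below. Put $G_j'=G'\{\eta(\bar X_j)\}$. By (A.4), the $j$th entry of $\boldsymbol\Delta_{\check\eta}$ is $G_j'f(X_j)+O\{|f(X_j)|/K\}$. Therefore

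$$
(\mathbf a^T\boldsymbol\Delta_{\check\eta})^2\ge\tfrac12\{G_1'f(X_1)-G_2'f(X_2)\}^2-CK^{-2}\{f(X_1)^2+f(X_2)^2\}.
$$

Condition on the grid cell of $(X_1,X_2)$ under $P_U$. The quantities $w,G_1',G_2'$ are then constant, and the $2d$ coordinates are independent. The conditional mean of the first square is at least its conditional variance, and hence at least $c\sum_l\mathrm{Var}\{f_l(X_1^{(l)})\mid\text{cell}\}$.

The $l$th variance depends only on the interval containing $X_1^{(l)}$. Multiplying by $w$, taking expectations, and using (A.6) and $w\le K$, we obtain

$$
\mathcal E(\check\eta)\ge c\,\mathcal H(f)\log K-C\|f\|^2/K.
$$

With (A.7), this gives $\mathcal H(f)\le C(\delta_1^2+\delta_0^2/K)\le C\delta_1^2$. Substitution in (A.5) proves (b). ∎

### Proof of Theorem 3

We divide the cluster into a block of fixed size $k$ and a block of size $q=m-k$. The second block supplies many linear relations. The first makes the event that a relation is available nearly independent of any two of its own covariate vectors.

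*The first block.* Let $\widehat\nu(i)$, $i\in\mathbb Z$, be the Fourier coefficients of the density of $\mu_1^0$ under $P_U$. Absolute continuity and the Riemann–Lebesgue lemma give $\beta=\sup_{i\ne0}|\widehat\nu(i)|<1$. Parseval's identity gives $\sum_i|\widehat\nu(i)|^2\le\bar f$.

For $k\ge4$, the fractional part of a sum of $k-2$ independent copies therefore has a density within $\zeta=\bar f\beta^{k-4}$ of 1. Fix $k$ so that $\zeta\le1/(4k)$, and let $t$ be the fractional part of $\mu_1^0+\cdots+\mu_k^0$. Suppose that $F$ is a bounded function of at most two of $X_1,\ldots,X_k$, and that $h\ge0$ is bounded. Conditioning on two such variables gives

$$
\Big|E_U\{Fh(t)\}-E_UF\int_0^1h\Big|\le\zeta\,E_U|F|\int_0^1h. \tag{A.8}
$$

*The second block.* For a nonsingular $q\times q$ matrix $V$ with 0/1 entries, let $T_V$ be the simplex whose vertices are 0 and the columns of $V$. Put $\ell_V(u)=(V^{-1}u)_q$. This linear form equals 1 at the last column and 0 at the other vertices.

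For each hyperplane $S\subset\mathbb R^{q-1}$ spanned by 0/1 vectors, form one such matrix as follows. Its first column is $\mathbf 1$. The next $q-2$ columns are a 0/1 basis of $S$, and the last column is a coordinate vector outside $S$. All columns after the first are padded with a final zero.

The kernel of $\ell_V$ meets $\{u_q=0\}$ in $S$, so the resulting forms are distinct. Call this family $\mathcal V$. Since $k$ is fixed, Lemma A.4 shows that its size $N$ satisfies

$$
2^{m^2-o(m^2)}\le N\le2^{m^2}. \tag{A.9}
$$

*The law $P^*$.* Fix $\mathbf x$, and let $s_j=\mu_1^0+\cdots+\mu_j^0$, with $s_0=0$. Give the first block the law of

$$
Y_j=\lfloor s_j+U_0\rfloor-\lfloor s_{j-1}+U_0\rfloor,\qquad j\le k,
$$

where $U_0$ is uniform on $[0,1)$. These variables are binary with means $\mu_j^0$, and $\sum_{j\le k}Y_j-\lfloor s_k\rfloor$ is Bernoulli($t$). If $t\le1/2$, call this variable $Z$ and put $\varsigma=1$. Otherwise let $Z$ be one minus this variable and put $\varsigma=-1$. Then $Z$ is Bernoulli($t^*$), where $t^*=\min(t,1-t)$.

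Let $u=(\mu_{k+1}^0,\ldots,\mu_m^0)$. Among the $V\in\mathcal V$ with $u\in T_V$, select one that minimizes $|t^*-\ell_V(u)|$, breaking ties by a fixed order. Call the minimum $\tau$. Give the second block $\mathbf Y''$ the distribution on the vertices of $T_V$ that has mean $u$. Then $Z''=\ell_V(\mathbf Y'')$ is Bernoulli with mean $\ell_V(u)$.

Couple $Z$ and $Z''$ so that they differ with probability $\tau$, and draw each block from its conditional law given its own variable. If no simplex contains $u$, use independent responses and put $\tau=\infty$. This defines $P^*\in\mathcal P(\eta_0)$.

*The estimator.* Put $w=1/(\tau+\epsilon)$ and $\mathbf W=w\mathbf a\mathbf a^T$, where now

$$
\mathbf a^T\mathbf y=\varsigma\sum_{j\le k}y_j-\ell_V(\mathbf y'').
$$

Set $\mathbf W=0$ when $\tau=\infty$. Cramer's rule gives $|\mathbf a|_1\le\Lambda$.

Under any $P'\in\mathcal U(P^*,\epsilon)$, the variable $\mathbf a^T\mathbf Y$ equals a function of $\mathbf X$ except with conditional probability at most $\tau+\epsilon$. Thus $w\,\mathbf a^T\boldsymbol\Sigma\mathbf a\le\Lambda$.

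Let $\mathcal N$ be a $\delta$-net of $\{\theta\in\mathcal F(L):\|G(\theta)-G(\eta_0)\|_\infty\le\epsilon\}$. This set contains the true predictor $\eta'$. Every candidate has $|\boldsymbol\Delta_\theta|_\infty\le2\epsilon$, and $w\le1/\epsilon$. Hence Lemma A.2 applies with $\sigma=\Lambda$.

Let $P_*$ and $E_*$ refer to the distribution under which $t^*$ is uniform on $[0,1/2]$ and independent of uniform $X_{k+1},\ldots,X_m$. Put $\bar w=E_*w$. By (A.8), $Ew\le\Lambda\bar w$. Integrating the tail bound of Lemma A.2 gives, for $\delta\le1$,

$$
E\,\mathcal E(\widehat\theta)\le\Lambda(\delta^2\bar w+\delta^{-1/r}/n). \tag{A.10}
$$

*A lower bound for $\mathcal E$.* Put $\Delta=G(\theta)-G(\eta')$ and $S_\Delta=\sum_{j\le k}\Delta(X_j)$. Fix $X_{k+1},\ldots,X_m$ and $V\in\mathcal V$, and let $\xi=\ell_V\{\Delta(X_{k+1}),\ldots,\Delta(X_m)\}$. Define $h(t)$ to equal $w$ when $t\le1/2$ and $V$ is selected, and to be zero otherwise.

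The selection and the weight depend on $t$ only through $t^*$. The contribution of $V$ to the conditional expectation of $w(\mathbf a^T\boldsymbol\Delta_\theta)^2$ under $P_U$ is therefore

$$
E_U\{(S_\Delta-\xi)^2h(t)\}+E_U\{(S_\Delta+\xi)^2h(1-t)\}.
$$

Expand both squares. Each term involves at most two of $X_1,\ldots,X_k$, so (A.8) applies to it. The sum is at least

$$
\big\{2E_US_\Delta^2+2\xi^2-4\zeta(k^2\|\Delta\|^2+\xi^2)\big\}\int_0^1h\ \ge\ k\|\Delta\|^2\int_0^1h.
$$

Here we used $E_US_\Delta^2\ge k\|\Delta\|^2$ and $4k\zeta\le1$. Summing over $V$ and integrating over the second block, we obtain

$$
\mathcal E(\theta)\ge\bar w\,\|\theta-\eta'\|^2/\Lambda. \tag{A.11}
$$

*A lower bound for $\bar w$.* By Lemma A.3(ii), the density of $\mu_1^0$ is bounded below on an interval $[u_0-c_3,u_0+c_3]\subset(0,1)$. The point $u_0\mathbf 1$ belongs to $T_V$, and $\ell_V(\mathbf 1)=0$. Shrink $T_V$ toward this point by the factor $c_3$. The resulting simplex lies in $T_V\cap[u_0-c_3,u_0+c_3]^q$, satisfies $\ell_V\le1/2$, and has volume at least $c_3^q/q!$.

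For $0<s\le1/2$, the events

$$
A_V=\{u\in T_V,\ \ell_V(u)\le1/2,\ |t^*-\ell_V(u)|\le s\}
$$

consequently satisfy $s/\Lambda\le P_*(A_V)\le4s$.

For $V\ne V'$, the form $\ell_V-\ell_{V'}$ is nonzero, and its coefficients are integers divided by $\det V\det V'$. Some coefficient therefore has modulus at least $(q!)^{-2}$. It follows that

$$
P_*(A_V\cap A_{V'})\le4s\,P_U\{|\ell_V(u)-\ell_{V'}(u)|\le2s\}\le\Lambda s^2.
$$

The second moment inequality for the number of events that occur gives

$$
P_*(\tau\le s)\ge\frac{(Ns/\Lambda)^2}{4Ns+\Lambda N^2s^2}\ge\frac{\min(1,Ns)}{\Lambda}.
$$

By monotonicity, the final bound extends to all $s>0$. From (A.1) and (A.9), we conclude that

$$
\bar w\ge N2^{-m^2}\Gamma_m(\epsilon)/\Lambda. \tag{A.12}
$$

*Conclusion.* If $n\Gamma_m(\epsilon)\ge1$, take $\delta=\{n\Gamma_m(\epsilon)\}^{-r/(2r+1)}$. Then (A.10)–(A.12) give

$$
E\|\widehat\theta-\eta'\|^2\le\Lambda\,2^{m^2}N^{-1}\delta^2=2^{o(m^2)}\delta^2,
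$$

uniformly over $\mathcal U(P^*,\epsilon)$. The constant estimator $\eta_0$ has risk at most $C\epsilon^2$ on this neighborhood, which also covers the case $n\Gamma_m(\epsilon)<1$. Taking the better of the two estimators proves the theorem. ∎

### Proof of the Corollaries

For fixed $m$, we have $\Gamma_m(n^{-\gamma})\asymp\log n$. Corollary 1 follows from Theorem 1 and from Theorem 2(b), applied to the shared-threshold law with $\gamma_0=\min\{\gamma,1/(4r+2)\}$.

For Corollary 2, note that

$$
(\log2)\min(2^{m^2},1/\epsilon)\le\Gamma_m(\epsilon)\le\min\{2^{m^2}\log(1+1/\epsilon),\,1/\epsilon\}.
$$

Hence $\Gamma_m(n^{-\gamma})=n^{\min(\kappa,\gamma)+o(1)}$. The factors $m^{Cm}$ and $2^{o(m^2)}$ in Theorems 1 and 3 are both $n^{o(1)}$. ∎

### Proof of Theorem 4

Constants may depend on $m$. For a coefficient vector $\mathbf b$,

$$
\mathbf b^T\mathcal I\mathbf b\le\sup_{\mathbf v}\frac{(\mathbf v^T\mathbf D\mathbf b)^2}{E(\mathbf v^T\mathbf g)^2},
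$$

where the supremum is over vectors with positive denominator. Put $\psi=\mathbf A^{1/2}\mathbf T^T\mathbf v$. Since the basis matrices are constant, $\psi=\psi_0+\sum_j\psi_j(X_j)$, where $\psi_0$ is a constant vector and the $\psi_j$ are centered under $P_U$.

By the Cauchy–Schwarz inequality, the numerator is at most $C\,E_U|\psi|^2\,\|B^T\mathbf b\|^2$. By Lemma A.1, the denominator is at least $c\,E_U\{\rho(\boldsymbol\mu^0)|\psi|^2\}$.

Fix $j$. Each determinant $H$ either involves a coordinate other than $j$, or is a nonzero integer multiple of $u_j$ or $1-u_j$. In the second case, $|H(\boldsymbol\mu^0)|$ is bounded away from zero. Thus $P_U\{\rho(\boldsymbol\mu^0)\le s\mid X_j\}\le Cs$ for small $s$.

The terms of $\psi$ are orthogonal under $P_U$, so

$$
E_U\big[|\psi|^2I\{\rho(\boldsymbol\mu^0)\le s\}\big]\le(m+1)Cs\sum_{j=0}^mE_U|\psi_j|^2=(m+1)Cs\,E_U|\psi|^2.
$$

Choose a fixed $s$ for which $(m+1)Cs\le1/2$. The denominator is then at least $cs\,E_U|\psi|^2/2$, and the theorem follows. ∎
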